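# Sparse Data Attributions Take $k^{2/3}$ Retrainings to Verify

Claude

*Autonomous unpublished manuscript*

## Abstract

Karchmer, Pawelczyk and Neel showed that the optimal linear datamodel can be verified to accuracy $\varepsilon$ with $\mathrm{poly}(1/\varepsilon)$ retrainings, whatever the dataset size $N$. Their Prover must know the full, dense optimum. In practice datamodels are fitted to be sparse, and a $k$-sparse one can be learned from about $k\log N$ retrainings. We show that the verification guarantee does not survive this saving, and we determine what replaces it.

Suppose the Prover has trained models on far fewer than $N$ random subsets. For large $k$, verifying an $\varepsilon$-optimal $k$-sparse attribution then takes $\tilde\Theta(k^{2/3}\varepsilon^{-4/3})$ further retrainings. The upper bound uses one message. The lower bound counts the retrainings of both parties, and allows adaptive retrainings and unlimited communication. For the Lasso with penalty $\lambda$, the answer is $\tilde\Theta(\lambda^{-4/3}\varepsilon^{-2/3})$. If the Prover sends only the $k$-sparse attribution, the cost rises to $k^{1-\Theta(\sqrt\varepsilon)}$. The main tool is a central limit theorem that holds against adaptively chosen linear measurements.

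## 1 Introduction

A datamodel predicts how a trained model would behave if its training set were changed (Ilyas et al., 2022). Its coefficients can serve as explanations or as prices for data. Fitting them takes many training runs, so a party affected by them usually cannot recompute them.

Karchmer et al. (2025) propose that such a party verify them instead, in the PAC-verification framework of Goldwasser et al. (2021). Once their Prover holds the optimal attribution, the Verifier retrains $O(1/\varepsilon^2)$ models and the Prover retrains $O(1/\varepsilon^3)$ more. Neither number depends on $N$. Computing the optimum in the first place does depend on $N$, because the optimum has a coefficient for every training point. Sparsity is the usual way to reduce this cost, and Ilyas et al. fit their datamodels with the Lasso. This raises the following question:

> *Does verification stay cheap when the Prover does only the work needed for a sparse attribution?*

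**Our Result, in Brief.** It does not. The cost grows as $k^{2/3}$, where $k$ is the sparsity. Verification remains polynomially cheaper than attribution, but its cost is no longer bounded in terms of $\varepsilon$ alone.

**Sparse Training Data Attribution.** Let $f:\{\pm1\}^N\to[-1,1]$ be the model output function, where $x_i=1$ means that point $i$ is used in training. A *retraining* is one evaluation of $f$. Prediction error is measured under the distribution $\mathcal B_p$, which keeps each point independently with probability $p$. The goal is a linear predictor with at most $k$ nonzero scores whose mean squared error is within $\varepsilon$ of the best such predictor.

**Computational Cost.** We separate the Prover's *precomputation*, which is done once, from the *audit*, which each new Verifier conducts afresh. The audit cost is the number of retrainings that the two parties make during the audit. For a one-message protocol this is the Verifier's cost. For the interactive protocol of Karchmer et al. it is $O(1/\varepsilon^3)$. Doubly sublinear proofs also count both parties' queries (Amir et al., 2025; Couteau et al., 2026). Here the precomputation is accounted for separately, and it may be far larger than the audit.

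**Why the Dense Protocol Does Not Apply.** The dense protocol compares a candidate with the best linear predictor, whose error can be estimated cheaply (Saunshi et al., 2022). An honest sparse attribution may be much worse than that predictor, since many points can each have a tiny influence. The Verifier must therefore decide whether the omitted influence is spread thinly over the dataset or belongs to about $k$ contributors who should have been named. The two cases can have the same total weight, and residual estimation sees only that total.

### 1.1 Our Contributions

**A protocol below the linear barrier.** Verification reduces to estimating a sum of fourth powers of influences to additive error $\gamma\approx\varepsilon^2/k$. Matulef et al. (2010) estimate such sums by averaging independent trials, at a cost of at least $1/\gamma^2$. For related problems about Fourier coefficients of all degrees, Gur et al. (2024) verify the top $k$ characters with $\mathrm{poly}(k/\varepsilon)$ examples, and Yaroslavtsev and Zhou (2019) test sparsity with a number of queries linear in $k$.

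We estimate the sum with $O(\gamma^{-2/3})$ retrainings. Chen, De and Servedio (2019) read power sums from cumulants in order to test noisy linear functions for sparsity from random samples; see also Bao et al. (2025). We apply their idea after hashing the training points as in CountSketch (Charikar et al., 2002).

**The value of a certificate.** The Prover in our protocol sends $O(k/\varepsilon^2)$ scores. If it sends only the top $k$, the exponent changes from $2/3$ to $1-\Theta(\sqrt\varepsilon)$. The lower bound in this statement uses the moment-matching method of Lepski et al. (1999), with Chebyshev polynomials as in Wu and Yang (2019).

**Main Technical Contribution.** We prove that the exponent $2/3$ is optimal against adaptive, interactive audits. Lower bounds for adaptive sensing, such as those of Arias-Castro et al. (2011), concern recovering a sparse vector. Here we must show that the parties cannot even detect its presence. We prove that a random sparse vector is indistinguishable from a Gaussian one, provided both are added to a Gaussian background. The proof combines Lindeberg's replacement method with the dyadic decomposition of Rademacher and Menshov.

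## 2 Formal PAC-verification Framework for Sparse Attribution and Main Theorem

Fix $p\in(0,1)$. Constants may depend on $p$. Put
$$\phi_i(x)=\frac{x_i-(2p-1)}{\sqrt{4p(1-p)}},\qquad \theta_i=\theta_i(f)=\mathbb E_{x\sim\mathcal B_p}[f(x)\phi_i(x)].$$
The functions $1,\phi_1,\dots,\phi_N$ are orthonormal. Allowing a free intercept, the error of an attribution $a\in\mathbb R^N$ is
$$\mathrm{mse}(a)=\min_{a_0}\mathbb E\big(f-a_0-\langle a,\phi\rangle\big)^2=\mathrm{Var}(f)-\|\theta\|^2+\|a-\theta\|^2 .$$

Unmarked vector norms are Euclidean. We write $\theta_T$ for $\theta$ with its entries outside $T$ set to zero. An optimal $k$-sparse attribution $\Phi_k(f)$ keeps the $k$ entries of $\theta$ of largest magnitude, and we denote its norm by $\|\theta\|_{(k)}$. If $a$ is supported in a set $T$ of size $k$, its error gap is
$$\mathrm{err}_k(a):=\mathrm{mse}(a)-\mathrm{mse}(\Phi_k(f))=\|(\theta-a)_T\|^2+\|\theta\|_{(k)}^2-\|\theta_T\|^2. \tag{1}$$
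Since $\langle a,\theta\rangle\le\|a\|\,\|\theta\|_{(k)}$, we also have
$$\mathrm{err}_k(a)\ge\big(\|a\|-\|\theta\|_{(k)}\big)^2. \tag{2}$$

### 2.1 The Protocol Guarantees

The parties have independent coins and access $f$ only by retraining. Before any message is sent, the Prover makes at most $\kappa_0$ retrainings. The parties then exchange arbitrary messages and together make at most $\kappa$ more retrainings. These bounds must hold for every $f$ and all coins when both parties follow the protocol. The Verifier outputs a $k$-sparse vector or aborts.

**Definition 1** (after Goldwasser et al., 2021, and Karchmer et al., 2025). The protocol is an *$(\varepsilon,\delta)$-PAC verifier for $\Phi_k$* if the following hold for every $f$.

- **Completeness.** With the honest Prover, the output is a vector with $\mathrm{err}_k\le\varepsilon$ with probability at least $1-\delta$.
- **Soundness.** With any Prover, the output is a vector with $\mathrm{err}_k>\varepsilon$ with probability at most $\delta$.

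We call a protocol **sample-based** if the precomputed subsets are independent draws from $\mathcal B_p$. This is the standard model of retraining-based attribution, and it places no restriction on the audit.

We call a protocol **oblivious** if the Verifier's coins alone determine a list of $\kappa$ subsets containing every subset retrained in the audit. This places no restriction on the choice of precomputed subsets. Both protocols of Karchmer et al. are oblivious.

### 2.2 Main Theorem

**Theorem 1 (Main Theorem).** There is $\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$, $k\ge\varepsilon^{-4}$ and $n=k/\varepsilon^2$.

1. For all $N\ge k$ and $\delta\le1/3$, there is a sample-based, one-message $(\varepsilon,\delta)$-PAC verifier for $\Phi_k$ with
$$\kappa_0=O\big(k\varepsilon^{-4}\log(N/\delta)\big),\qquad \kappa=O\big(n^{2/3}\log(1/\delta)\big).$$
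2. Let $N\ge n^6$. Every sample-based or oblivious $(\varepsilon,1/3)$-PAC verifier for $\Phi_k$ with $\kappa_0\le N/n^6$ has
$$\kappa\ge n^{2/3}/\log^2 n.$$
3. Under the same conditions on $N$ and $\kappa_0$, every $(\varepsilon,1/3)$-PAC verifier for $\Phi_k$ has $\kappa\ge(\log k)^{1/7}$.

So the optimal sample-based audit cost is $\tilde\Theta(k^{2/3}\varepsilon^{-4/3})$ for every precomputation budget from $O(k\varepsilon^{-4}\log N)$ to $N/n^6$. Some upper limit on $\kappa_0$ is necessary, since $O(N/\varepsilon^2)$ precomputed models make the audit cost independent of $k$ (Remark 1).

**Verifying the Attribution Alone.** In the non-interactive protocol of Karchmer et al., the message is the attribution itself. Accordingly, define a *checker* to be an algorithm that is given a $k$-sparse vector $a$ and may retrain adaptively. With probability at least $2/3$, it must accept if $a=\Phi_k(f)$ and reject if $\mathrm{err}_k(a)>\varepsilon$.

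**Theorem 2.** Fix $\varepsilon\le1/900$. For all sufficiently large $k$ and all $N\ge2k$, every checker needs $\Omega(k^{1-30\sqrt\varepsilon})$ retrainings, and some checker uses $O_\varepsilon(k^{1-\sqrt\varepsilon/11})$.

**Extension to the Lasso.** Now allow any output $a$, and measure its gap in the objective $\mathrm{mse}(a)+2\lambda\|a\|_1$.

**Corollary 3.** For $0<\lambda\le\varepsilon^{5/2}$, Theorem 1 holds for the Lasso objective with $k=\lceil\varepsilon/\lambda^2\rceil$. The audit cost in parts 1 and 2 is $\tilde\Theta(\lambda^{-4/3}\varepsilon^{-2/3})$.

**Scope.** For interactive protocols we bound the total audit cost, and the Verifier's own share may be smaller. For protocols that are neither sample-based nor oblivious we prove only part 3, and their exact cost remains open.

## 3 A Non-Interactive Verification Protocol

The Prover sends a vector $v$ that lists all influences above a threshold of order $1/\sqrt n$. The Verifier checks that the listed values are accurate and that $\|\theta-v\|_4^4\le1/(4n)$. By Cauchy–Schwarz, the second check implies that any $k$ omitted influences have squared norm at most $\varepsilon/2$. Both checks use the following estimator.

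**Lemma 1 (Power Sum Estimation).** Fix an even $r\ge2$ and $\eta>0$. Let $\|v\|\le2$, $I\subseteq[N]$, $\gamma\in(0,1)$ and $\delta\le1/3$ be given, and put $u=(\theta-v)_I$. With $O_{r,\eta}(\gamma^{-2/(r-1)}\log(1/\delta))$ retrainings one can compute $\hat\pi$ such that, with probability at least $1-\delta$,
$$\big|\hat\pi-\|u\|_r^r\big|\le\eta\|u\|_r^r+\gamma.$$

**Informal Analysis.** Hash the points into $B$ buckets with random signs. After scaling by $\sqrt B$, each bucket sum of $u$ has fourth cumulant about $B\|u\|_4^4$. With $O(B)$ retrainings we observe all $B$ sums with constant noise, so we can estimate this cumulant to within about $B^{-1/2}$. This determines $\|u\|_4^4$ to within $B^{-3/2}$, and $B\approx n^{2/3}$ suffices.

Appendix B proves the lemma, and Appendix C gives the full protocol.

## 4 A Matching Lower Bound for Interactive Protocols

The lower bound rests on the following lemma.

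**Lemma 2 (Adaptive Central Limit Theorem).** Let $g,g'\sim\mathcal N(0,\mathrm{Id}/N)$ in $\mathbb R^N$. Let $s$ be the sum of a Poisson number, with mean $\tau^2/\alpha^2$, of independent *spikes*, each uniform on $\{\pm\alpha e_1,\dots,\pm\alpha e_N\}$. Take $g,g',s$ independent.

An algorithm adaptively chooses $\psi_1,\dots,\psi_q\in[-M,M]^N$. After choosing $\psi_t$ it observes $\langle z,\psi_t\rangle+\xi_t$, where the $\xi_t$ are independent standard Gaussians. Put $Q=M^2q$. If $\alpha^2Q\le1$, then its acceptance probabilities for $z=g+\tau g'$ and for $z=g+s$ differ by at most
$$(2+\log_2q)\,\tau^2\alpha^2Q^{3/2}.$$

### 4.1 Proof Sketch of Main Theorem

**The honest case.** We choose $f$ with dense Gaussian influences. No $k$ points matter much, so the Verifier must output an attribution of small norm.

**The cheating case.** After the precomputation, we replace part of the unobserved Gaussian by about $k/2$ spikes of total weight $\Theta(\varepsilon)$. Every precomputed value is preserved. An attribution of small norm is now incorrect. Since $\tau^2\alpha^2=\Theta(1/n)$, Lemma 2 shows that the audit cannot notice the change unless $\kappa^{3/2}\gtrsim n$, up to logarithms.

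Preserving the precomputed values projects the audit's measurements onto a subspace, which could give them large entries. We use the sample-based or oblivious hypothesis only to control those entries.

The cheating Prover reports every training run correctly. It departs from the protocol only by using a particular choice of precomputed subsets. Certifying the individual runs would therefore not expose it.

## References

- Amir, Goldreich and Rothblum (2025). Doubly sub-linear interactive proofs of proximity. *ITCS*.
- Arias-Castro, Candès and Davenport (2011). On the fundamental limits of adaptive sensing. arXiv:1111.4646.
- Bao, De, Nadimpalli, Servedio and White (2025). Testing noisy low-degree polynomials for sparsity. arXiv:2511.07835.
- Charikar, Chen and Farach-Colton (2002). Finding frequent items in data streams. *ICALP*.
- Chen, De and Servedio (2019). Testing noisy linear functions for sparsity. arXiv:1911.00911.
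- Couteau, Melissaris and Paris (2026). Interactive proofs of proximity for model evaluation. arXiv:2609.32007.
- Goldwasser, Rothblum, Shafer and Yehudayoff (2021). Interactive proofs for verifying machine learning. *ITCS*.
- Gur, Jahanara, Khodabandeh, Rajgopal, Salamatian and Shinkar (2024). On the power of interactive proofs for learning. arXiv:2404.08158.
- Ilyas, Park, Engstrom, Leclerc and Madry (2022). Datamodels: Understanding predictions with data and data with predictions. *ICML*.
- Karchmer, Pawelczyk and Neel (2025). Efficiently verifiable proofs of data attribution. arXiv:2508.10866.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Matulef, O'Donnell, Rubinfeld and Servedio (2010). Testing halfspaces. *SIAM Journal on Computing*.
- Saunshi, Gupta, Braverman and Arora (2022). Understanding influence functions and datamodels via harmonic analysis. arXiv:2210.01072.
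- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wu and Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Yaroslavtsev and Zhou (2019). Fast Fourier sparsity testing. arXiv:1910.05686.

## A Preliminaries

Put $p_*=\min(p,1-p)$ and $K=\sqrt{(1-p_*)/p_*}$, so that $|\phi_i|\le K$. Bessel's inequality gives
$$\|\theta(f)\|\le1,\qquad\|\theta(f)-\theta(f')\|^2\le\mathbb E_x\big(f(x)-f'(x)\big)^2. \tag{3}$$

We use three standard inequalities.

- **Efron–Stein.** If $X$ is a function of independent variables and $X_i$ does not depend on the $i$-th one, then $\mathrm{Var}(X)\le\sum_i\mathbb E(X-X_i)^2$.
- **Rosenthal.** For independent symmetric $X_i$ and even $r$, we have $\mathbb E(\sum X_i)^r\le C_r[(\sum\mathbb EX_i^2)^{r/2}+\sum\mathbb EX_i^r]$.
- **Singular values** (Vershynin, 2018, Theorem 4.6.1). Let an $m\times d$ matrix have independent entries of mean $0$ and variance $1$, bounded by $K$. With probability at least $1-2e^{-t^2}$, all its singular values lie in $\sqrt m\pm C_K(\sqrt d+t)$.

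The next fact is also standard.

**Lemma 3 (Hermite martingales).** Let $W$ be a Brownian motion and $u$ a predictable process with $\int_0^qu^2\le Q$. Define $H_j(t)$ by
$$\exp\Big(\beta\int_0^tu\,dW-\frac{\beta^2}2\int_0^tu^2\Big)=\sum_{j\ge0}\frac{\beta^j}{j!}H_j(t).$$
Then $H_j$ is a martingale, $dH_j=jH_{j-1}u\,dW$, and $\mathbb EH_j(q)^2\le j!\,Q^j$. In particular, the series converges in $L_2$.

*Proof.* The differential follows from Itô's formula. All moments are finite because the quadratic variation is bounded. Extend $u$ to $(q,q+1]$ so that $\int_0^{q+1}u^2=Q$. The exponential has mean one for every $\beta$, so $\int_0^{q+1}u\,dW\sim\mathcal N(0,Q)$. Thus $H_j(q+1)$ is a Hermite polynomial of a Gaussian and has second moment $j!\,Q^j$. Second moments of a martingale are nondecreasing. ∎

Our hard instances have the form
$$F_w(x)=\sin\big(\langle w,\phi(x)\rangle+\xi_x\big),\qquad x\in\{\pm1\}^d.$$
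The $\xi_x$ are independent standard Gaussians drawn once, so each instance is a fixed function.

**Lemma 4.** Let $\|w\|\le2$, with $\|w\|_\infty$ sufficiently small. The function $\sin\langle w,\phi\rangle$ has coefficients
$$\bar\theta_i=e^{-\|w\|^2/2}\,w_i\,\big(1+O(\|w\|_\infty)\big),$$
and $\mathbb E_\xi\|\theta(F_w)-e^{-1/2}\bar\theta\|^2\le d(1-p_*)^d$.

*Proof.* For small $t$ we have $\mathbb Ee^{\mathrm it\phi_1}=\exp(-t^2/2+O(|t|^3))$ and $\mathbb E[\phi_1e^{\mathrm it\phi_1}]=\mathrm it(1+O(|t|))$. Multiplying over coordinates and taking imaginary parts gives the first claim.

Next, $\mathbb E_\xi F_w=e^{-1/2}\sin\langle w,\phi\rangle$. The values of $F_w$ are independent and bounded by $1$. So each coefficient has variance at most $\sum_x\mathcal B_p(x)^2\phi_i(x)^2\le(1-p_*)^d$. ∎

## B Efficient Estimation of Power Sums

We prove Lemma 1. Constants $C$ may depend on $r$, and $B$ is an integer larger than a suitable constant.

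**Step 1: Reduce to the uniform cube.** Given $y\in\{\pm1\}^N$, draw the $x_i$ independently with $\Pr[x_i=1]=p+p_*y_i\mathbf 1[i\in I]$. Define $F(y)=K\,\mathbb E[f(x)\mid y]$.

We have $\mathbb E[\phi_i(x)\mid y]=y_i\mathbf 1[i\in I]/K$. So the degree-one coefficients of $F$ under the uniform distribution are $\theta_I$. One retraining gives an unbiased estimate of $F(y)$ of magnitude at most $K$.

**Step 2: Hash.** Choose uniformly random $h:[N]\to[B]$ and $\sigma\in\{\pm1\}^N$. For $z\in\{\pm1\}^B$, put $G(z)=F((\sigma_iz_{h(i)})_i)$. Its degree-one coefficients are
$$\hat G(b)=\sum_{i\in I:\,h(i)=b}\sigma_i\theta_i+\frac{Z_b}{\sqrt B}.$$
Here $Z_b/\sqrt B$ is the sum of $\hat F(S)\prod_{i\in S}\sigma_i$ over the sets with $|S|\ge3$ for which $b$ is the only bucket containing an odd number of elements of $S$.

Insert the elements of such an $S$ one at a time. Before the last insertion, the probability of having no odd bucket is at most $1/B$. From two odd buckets, the probability of moving to one is $2/B$. So exactly one bucket ends up odd with probability at most $3/B$. Orthogonality in $\sigma$ now gives $\mathbb E\|Z\|^2\le3K^2$.

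Put $Y_b=\sqrt B\sum_{i:h(i)=b}\sigma_iu_i$ and $Y'=Y+Z$. Estimate all the $\hat G(b)=\mathbb E[G(z)z_b]$ by empirical averages over the same $B$ independent points $z$, using one retraining per point. Subtract the known contribution of $v_I$ and multiply by $\sqrt B$. Doing this $r$ times gives vectors
$$\hat Y^{(l)}=Y'+\nu^{(l)},\qquad l=1,\dots,r.$$
Given $(h,\sigma)$, the $\nu^{(l)}$ are independent, with mean zero and covariance at most $K^2\,\mathrm{Id}$.

**Step 3: Estimate moments.** Define
$$\mu_j=\mathbb EY_1^j,\qquad\hat\mu_j=\frac1B\sum_b\prod_{l\le j}\hat Y^{(l)}_b,\qquad L=\max\big(1,\mu_{2r-2}^{1/(2r-2)}\big).$$
We claim that, with probability at least $0.9$,
$$|\hat\mu_j-\mu_j|\le CB^{-1/2}L^{j-1}\quad\text{for all even }j\le r. \tag{4}$$
There are three sources of error.

*Hashing.* Let $X=\sum_bY_b^j$, so $\mathbb EX=B\mu_j$. Let $Y^{-i}$ be $Y$ with point $i$ removed, and put $X_i=\sum_b(Y_b^{-i})^j+(\sqrt Bu_i)^j$. This does not depend on $(h(i),\sigma_i)$, and
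$$X-X_i=\sum_{l=1}^{j-1}\binom jl(\sqrt B\sigma_iu_i)^l\,(Y^{-i}_{h(i)})^{j-l}.$$
Every term in the expansion of an even moment of $Y_1$ is nonnegative. Hence $\mathbb E(Y^{-i}_{h(i)})^{2l}\le\mu_{2l}$ and $\sum_iB^{l-1}u_i^{2l}\le\mu_{2l}$. By Efron–Stein, log-convexity of moments, and $\mu_2=\|u\|^2\le9$,
$$\mathrm{Var}(X/B)\le\frac CB\sum_{l=1}^{j-1}\mu_{2l}\mu_{2j-2l}\le\frac CB\mu_2\mu_{2j-2}\le\frac CBL^{2j-2}.$$

*Higher degrees.* By Markov's inequality, with probability at least $0.99$ we have $\|Z\|\le C$ and $\sum_bY_b^{2r-2}\le CBL^{2r-2}$. On this event,
$$\sum_b\big(|Y_b|^m+|Y_b'|^m\big)\le CBL^m\qquad(0\le m\le2r-2).$$
Cauchy–Schwarz then gives
$$\frac1B\Big|\sum_b(Y_b'^j-Y_b^j)\Big|\le\frac jB\sum_b|Z_b|\big(|Y_b|^{j-1}+|Y_b'|^{j-1}\big)\le CB^{-1/2}L^{j-1}.$$

*Sampling.* The difference $\hat\mu_j-\frac1B\sum_bY_b'^j$ is the sum, over nonempty $J\subseteq[j]$, of
$$\frac1B\sum_bY_b'^{\,j-|J|}\prod_{l\in J}\nu_b^{(l)}.$$
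Given $(h,\sigma)$, this term is a linear functional of $\bigotimes_{l\in J}\nu^{(l)}$, whose second-moment matrix is at most $K^{2|J|}\,\mathrm{Id}$. On the preceding event, its conditional second moment is therefore at most $CB^{-2}\sum_bY_b'^{\,2j-2|J|}\le CL^{2j-2}/B$.

Chebyshev's inequality and a union bound complete the proof of (4).

**Step 4: Pass to the cumulant.** The $r$-th cumulant of the symmetric variable $Y_1$ is a fixed polynomial in $\mu_2,\mu_4,\dots,\mu_r$. The indices in each of its monomials sum to $r$. Since $\mu_j\le L^j$, substituting the $\hat\mu_j$ changes its value by at most $CB^{-1/2}L^{r-1}$.

Cumulants add over independent summands. So the true value is $c_BB^{r/2}\|u\|_r^r$, where $c_B=1/B+O(1/B^2)$ is the $r$-th cumulant of $\sigma_1\mathbf 1[h(1)=1]$. Let $\hat\pi$ be the estimated cumulant divided by $c_BB^{r/2}$.

Rosenthal's inequality and $\|u\|_{2r-2}\le\|u\|_r$ give $L^{r-1}\le C(1+B^{r/2-1}\|u\|_r^{r-1})$. Therefore
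$$\big|\hat\pi-\|u\|_r^r\big|\le CB^{-(r-1)/2}+CB^{-1/2}\|u\|_r^{r-1}\le\eta\|u\|_r^r+C_{r,\eta}B^{-(r-1)/2},$$
where the last step is Young's inequality. Take $B=\Theta_{r,\eta}(\gamma^{-2/(r-1)})$ and return the median of $O(\log(1/\delta))$ independent runs. ∎

## C The Full Protocol

Put $\zeta=1/(30\sqrt n)$.

**Prover.**

1. Compute the average $\tilde\theta$ of $f(x)\phi(x)$ over $\kappa_0$ independent draws from $\mathcal B_p$.
2. Send the vector $v$ that keeps the entries of $\tilde\theta$ of magnitude at least $2\zeta$.

**Verifier.**

1. Abort if $\|v\|>2$. Let $I$ be the support of $v$, and write $u=\theta-v$.
2. Estimate $\|u_I\|^2$ by Lemma 1 with $\gamma=\varepsilon^2/400$. Abort if the estimate exceeds $\varepsilon^2/200$.
3. Estimate $\|u\|_4^4$ by Lemma 1 with $\gamma=1/(100n)$. Abort if the estimate exceeds $1/(10n)$.
4. Output $v_T$, where $T$ indexes the $k$ entries of $v$ of largest magnitude.

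Both estimates use $\eta=1/2$ and failure probability $\delta/4$.

*Proof of Theorem 1, part 1.*

**Soundness.** If both estimates are accurate and both checks pass, then
$$\|u_I\|\le\varepsilon/8,\qquad\|u\|_4^4\le1/(4n). \tag{5}$$
Let $T^*$ index the $k$ entries of $\theta$ of largest magnitude. Substituting $\theta=v+u$ in (1) gives
$$\mathrm{err}_k(v_T)=\big(\|v_{T^*}\|^2-\|v_T\|^2\big)+2\langle v_{T^*}-v_T,u\rangle+\|u_{T^*}\|^2.$$
The first term is nonpositive. The second is at most $2\|v\|\|u_I\|\le\varepsilon/2$. The third is at most $\sqrt k\|u\|_4^2\le\varepsilon/2$.

**Completeness.** By Hoeffding's inequality, $\kappa_0=O(k\varepsilon^{-4}\log(N/\delta))$ ensures $\|\tilde\theta-\theta\|_\infty\le\varepsilon\zeta/40$ with probability at least $1-\delta/2$. In that case $|\theta_i|\ge\zeta$ on $I$, so $|I|\le\zeta^{-2}$ and $\|u_I\|\le\varepsilon/40$.

Also $|u_i|\le\min(|\theta_i|,3\zeta)$ for every $i$. Hence $\|v\|\le2$ and $\|u\|_4^4\le9\zeta^2=1/(100n)$. Accurate estimates then pass both checks, and the output is correct by the soundness calculation.

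**Efficiency.** The two estimates cost $O((\varepsilon^{-4}+n^{2/3})\log(1/\delta))$ retrainings. Since $k\ge\varepsilon^{-4}$, we have $\varepsilon^{-4}\le n^{2/3}$. ∎

**Remark 1.** We have $\mathbb E\|\tilde\theta-\theta\|^2\le N/\kappa_0$. So for constant $\delta$, a Prover with $\kappa_0=O(N/\varepsilon^2)$ can send all of $\tilde\theta$. The Verifier takes $I=[N]$ and omits step 3. The same calculation proves soundness, and the audit cost no longer depends on $k$.

## D Proof of the Lower Bounds in the Main Theorem

### D.1 Supporting Lemma: The Adaptive Central Limit Theorem

*Proof of Lemma 2.* We may assume the algorithm is deterministic. For fixed $w\in\mathbb R^N$, let $A(w)$ be its acceptance probability when $z=g+w$. The function $A$ is bounded and continuous.

**Step 1: Likelihood ratios.** Fix $w$. An answer sequence $y\in\mathbb R^q$ determines the matrix $\Psi$ with rows $\psi_1,\dots,\psi_q$. The density of the answers at $y$ equals the $\mathcal N(\Psi w,\Sigma)$ density at $y$, where
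$$\Sigma=\mathrm{Id}+\Psi\Psi^\top/N.$$
Let $\Sigma=LL^\top$ be the Cholesky factorization. Put $\omega=L^{-1}(y-\Psi w)$ and $U=L^{-1}\Psi$.

The first $t$ rows of $L$ and $U$ depend only on $\psi_1,\dots,\psi_t$. Factoring the density into successive conditional densities shows that the $\omega_t$ are independent standard Gaussians. The $t$-th row $u_t$ of $U$ is determined by $\omega_1,\dots,\omega_{t-1}$.

The matrix $U^\top U=\Psi^\top\Sigma^{-1}\Psi$ is at most $\Psi^\top\Psi$, and also at most $N\,\mathrm{Id}$. So on every sample path,
$$\sum_tu_{t,i}^2\le Q\ \text{ for all }i,\qquad\sum_t\langle c,u_t\rangle^2\le N\|c\|^2\ \text{ for all }c\in\mathbb R^N. \tag{6}$$
Replacing $w$ by $w+\beta e_i$ multiplies the density by
$$\exp\Big(\beta\sum_tu_{t,i}\omega_t-\frac{\beta^2}2\sum_tu_{t,i}^2\Big).$$

Realize the $\omega_t$ as the unit-time increments of a Brownian motion $W$, and put $u(t)=u_{\lceil t\rceil}$. Let $H_{j,i}$ be the martingales of Lemma 3 for the $i$-th coordinate of $u(t)$. Then
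$$\frac1N\sum_iA(w+\beta e_i)=\sum_{j\ge0}c_j\beta^j, \tag{7}$$
where
$$c_j=\frac{\mathbb E[\mathbf 1_{\rm accept}S_j]}{j!},\qquad S_j=\frac1N\sum_iH_{j,i}(q).$$

**Step 2: Cancellation among coordinates.** Let $\ell=\lceil\log_2q\rceil$, and set $u=0$ on $(q,2^\ell]$. Fix $j\ge2$, and put $G(t)=(H_{j-1,i}(t))_{i\le N}$. This is a vector martingale with $G(0)=0$ and
$$E:=\mathbb E\|G(2^\ell)\|^2\le N(j-1)!\,Q^{j-1}.$$
For a vector process $X$, define a seminorm by $\|X\|_u^2=\mathbb E\int\langle X(t),u(t)\rangle^2dt$. Itô's isometry gives $\|S_j\|_{L_2}=(j/N)\|G\|_u$.

For $t\in[0,2^\ell)$, let $t_d$ be $t$ rounded down to a multiple of $2^d$. Then
$$G(t)=\big[G(t)-G(t_0)\big]+\sum_{d=0}^{\ell-1}\big[G(t_d)-G(t_{d+1})\big].$$
We show that each bracket has squared seminorm at most $NE$.

The bracket indexed by $d$ is constant on each dyadic interval of length $2^d$. There it equals either zero or the increment of $G$ over the preceding interval of that length. Apply the second inequality of (6) on each interval. The squared seminorm is then at most $N$ times the sum of the expected squared increments. By orthogonality of martingale increments, this is at most $NE$.

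For the first bracket, (6) implies $\|u(t)\|^2\le N$. Its squared seminorm is therefore at most $N\sum_{t=1}^{2^\ell}\mathbb E\|G(t)-G(t-1)\|^2=NE$.

The triangle inequality gives $\|G\|_u\le(\ell+1)\sqrt{NE}$. Hence
$$|c_j|\le(\ell+1)\frac{Q^{(j-1)/2}}{\sqrt{(j-1)!}}\qquad(j\ge2). \tag{8}$$

**Step 3: Shrink the spikes.** Write $s_\alpha$ for $s$, and define
$$\mathcal G_\alpha A(w)=\frac{\tau^2}{\alpha^2}\cdot\frac1{2N}\sum_{i,\pm}\big[A(w\pm\alpha e_i)-A(w)\big].$$
Then $\mathbb EA(s_\alpha)=(e^{\mathcal G_\alpha}A)(0)$. By (7),
$$\mathcal G_\alpha A(w)=\tau^2\big(c_2+c_4\alpha^2+c_6\alpha^4+\cdots\big).$$
For $0<\alpha'\le\alpha$, the $c_2$ terms cancel in the difference. By (8) and $\alpha^2Q\le1$,
$$\|(\mathcal G_\alpha-\mathcal G_{\alpha'})A\|_\infty\le(\ell+1)\tau^2\alpha^2Q^{3/2}\sum_{m\ge3}\frac1{\sqrt{m!}}\le(\ell+1)\tau^2\alpha^2Q^{3/2}.$$
The two operators are bounded and commute, so
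$$e^{\mathcal G_\alpha}-e^{\mathcal G_{\alpha'}}=\int_0^1e^{t\mathcal G_\alpha+(1-t)\mathcal G_{\alpha'}}(\mathcal G_\alpha-\mathcal G_{\alpha'})\,dt.$$
The exponential in the integral is an averaging operator. The same bound therefore holds for $|\mathbb EA(s_\alpha)-\mathbb EA(s_{\alpha'})|$. As $\alpha'\to0$, the vector $s_{\alpha'}$ converges in distribution to $\tau g'$. This proves the lemma. ∎

### D.2 Proof of Theorem 1, Part 2

Here $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $k$, $N$ and the protocol. Note that $n\ge\varepsilon^{-6}$. Suppose for contradiction that $\kappa\le q:=\lfloor n^{2/3}/\log^2n\rfloor$. Put
$$\tau=100\sqrt\varepsilon\le1,\qquad\alpha=\tau\sqrt{2/k}.$$

**The precomputation.** Lemma 5 below specifies a fixed set $D\subseteq\{\pm1\}^N$ with $\mathcal B_p(D)\le8/n$. Draw $w\sim\mathcal N(0,(1+\tau^2)\mathrm{Id}/N)$. Let $f$ equal $F_w$ outside $D$ and zero on $D$, and run the honest precomputation on $f$.

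Let $\Pi$ be the orthogonal projection onto the span of the vectors $\phi(x)$ for precomputed $x$. Let $\mathcal F$ consist of the Prover's coins, the precomputed subsets, their values $\xi_x$, and $\Pi w$.

Each precomputed subset is determined by information revealed earlier, and it exposes $w$ in at most one new orthogonal direction. By induction, the exposed components are independent Gaussians, so $\mathbb E\|\Pi w\|^2\le2\kappa_0/N$. Moreover, given $\mathcal F$, the vector $(\mathrm{Id}-\Pi)w$ is Gaussian with mean zero and covariance $(1+\tau^2)(\mathrm{Id}-\Pi)/N$. The remaining $\xi_x$ are standard Gaussians, independent of it and of each other.

Put $\psi(x)=(\mathrm{Id}-\Pi)\phi(x)$, and let $\bar\psi(x)$ be its coordinatewise truncation to $[-M,M]$.

**Lemma 5.** There are $M=O(\sqrt{\log n})$ with $M\ge K$, and a set $D$ depending only on the protocol with $\mathcal B_p(D)\le8/n$, such that the following holds. With probability $1-o(1)$ over $\mathcal F$ and the Verifier's coins, every $x\notin D$ that the audit can retrain satisfies
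$$\|\psi(x)-\bar\psi(x)\|^2\le N/n^2.$$

*Proof.* It suffices to show that $\Pi\phi(x)$ is within distance $\sqrt N/n$ of a vector with entries $O(\sqrt{\log n})$. Put $m=\lceil N/n^3\rceil\ge\kappa_0$.

*Sample-based protocols.* Take $D=\emptyset$. Let $X$ be the $N\times\kappa_0$ matrix whose columns are the precomputed vectors $\phi(x)$. Apply the singular value bound to $X$ and to each of its $\binom Nm\le(en^3)^m$ submatrices with $m$ rows. With probability $1-o(1)$, the least singular value of $X$ is at least $\sqrt N/2$, and all these submatrices have norm $O(\sqrt{m\log n})$.

For any $x$, we can then write $\Pi\phi(x)=Xc$ with $\|c\|\le2K$. Its $m$ largest entries have squared norm $O(m\log n)\le N/n^2$. Each remaining entry is consequently $O(\sqrt{\log n})$.

*Oblivious protocols.* Let $(x^{(t)})_t$ be the Verifier's list, and put $\Gamma=\mathbb E\sum_t\phi(x^{(t)})\phi(x^{(t)})^\top$. Let $\Pi_0$ project onto the top $m$ eigenvectors of $\Gamma$. Since $\mathrm{tr}\,\Gamma\le qK^2N$, the other eigenvalues are at most $qK^2n^3$. Define
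$$D=\{x:\|\Pi_0\phi(x)\|^2>N/(4n^2)\}.$$
As $\mathbb E_x\|\Pi_0\phi(x)\|^2=m$, Markov's inequality gives $\mathcal B_p(D)\le8/n$. The list is independent of $\Pi$, so
$$\mathbb E\sum_t\|\Pi(\mathrm{Id}-\Pi_0)\phi(x^{(t)})\|^2\le\kappa_0qK^2n^3=o(N/n^2).$$
With probability $1-o(1)$, every listed $x\notin D$ therefore has $\|\Pi\phi(x)\|\le\sqrt N/n$. ∎

**Three experiments.** For $z\in\mathbb R^N$, define
$$f_z(x)=\mathbf 1[x\notin D]\,\sin\big(\langle\Pi w,\phi(x)\rangle+\langle z,\bar\psi(x)\rangle+\xi_x\big).$$
For precomputed $x$ we have $\psi(x)=0$, and so $f_z(x)=f(x)$. With the same coins, the precomputation would thus run identically on $f_z$.

Draw $g,g',s$ as in Lemma 2, independently of everything else. Starting from the Prover's precomputed state, run the audit with one of three output functions:
$$\text{(I) }f,\qquad\text{(II) }f_{g+\tau g'},\qquad\text{(III) }f_{g+s}.$$

Condition on $\mathcal F$ and the Verifier's coins. Values at precomputed subsets, repeated subsets and subsets in $D$ are already known. In (II) and (III), the two parties together can therefore be simulated from $q$ adaptive measurements $\langle z,\bar\psi(x)\rangle+\xi_x$ with fresh noise. We pad with zero measurement vectors if necessary. Experiment (I) has the same description as (II), with $\psi$ in place of $\bar\psi$.

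**Experiments (I) and (II) are close.** Assume the event of Lemma 5. In (I), the posterior law of $z$ before the $t$-th measurement is Gaussian. Its covariance is at most the prior covariance, and agrees with it on a subspace of codimension at most $t-1$. By the law of total variance, the posterior mean $m_t$ satisfies $\mathbb E\|m_t\|^2\le2(t-1)/N$. Hence
$$\mathbb E\langle z,\psi_t-\bar\psi_t\rangle^2\le\frac N{n^2}\Big(\mathbb E\|m_t\|^2+\frac2N\Big)\le\frac{2t}{n^2}.$$
By the chain rule, the relative entropy between the two joint laws of $z$ and the answers is at most $q^2/n^2$. Pinsker's inequality shows that their total variation distance is $o(1)$.

**Experiments (II) and (III) are close.** Here $Q=O(n^{2/3}/\log n)$ and $\tau^2\alpha^2=O(1/n)$. Also $\alpha^2Q=O((k\varepsilon)^{-1/3})\le1$. Lemma 2 bounds the distinguishing advantage by $O((\log n)^{-1/2})=o(1)$.

**The correct answers differ.** With probability $1-o(1)$, we have $\|w\|\le2$ and $\|w\|_\infty=O(\sqrt{\log N/N})$. Lemma 4, inequality (3) and $N\ge n^6$ then give, with probability $1-o(1)$,
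$$\|\theta(f)\|_{(k)}\le\sqrt\varepsilon. \tag{9}$$

Now let $z=g+s$, so that $\mathbb Ezz^\top\preceq2\,\mathrm{Id}/N$. Since $M\ge K$, we have $\|\bar\psi(x)-\phi(x)\|\le\|\Pi\phi(x)\|$. Also $\mathbb E_x\|\Pi\phi(x)\|^2\le\kappa_0$. As the sine is $1$-Lipschitz,
$$\mathbb E\,\mathbb E_x\big(f_z(x)-F_z(x)\big)^2\le\mathcal B_p(D)+8\kappa_0/N=o(\varepsilon). \tag{10}$$

The expected number of spikes is $k/2$. With probability $1-o(1)$, there are between $k/4$ and $k$ of them, they occupy distinct coordinates, $\|g\|_\infty=o(\alpha)$, and $\|z\|\le2$.

Note that $e^{5/2}<13$. By Lemma 4, (3) and (10), $\theta(f_z)$ is with probability $1-o(1)$ within $o(\sqrt\varepsilon)$ of a vector that has at least $k/4$ entries of magnitude at least $\alpha/13$. Therefore
$$\|\theta(f_{g+s})\|_{(k)}\ge4\sqrt\varepsilon. \tag{11}$$

**Conclusion.** Let $\mathcal E$ be the event that the Verifier outputs a vector of norm at most $2\sqrt\varepsilon$. By completeness, (2) and (9), $\mathcal E$ has probability at least $2/3-o(1)$ in (I).

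In (III), condition on $\mathcal F$ and on the function $f_{g+s}$. The Prover is then a fixed strategy, and the Verifier's coins are still fresh. By soundness, (2) and (11), $\mathcal E$ has probability at most $1/3+o(1)$. This contradicts the closeness of (I) and (III) once $\varepsilon_0$ is small enough. ∎

### D.3 Proof of Theorem 1, Part 3

Suppose $\kappa\le q:=\lceil(\log k)^{1/7}\rceil$, and use the construction above with $D=\emptyset$. Lemma 5 is no longer available. We replace it by finding a range of magnitudes in which the measurements have little weight.

Put $M_j=2Kq^{3j}$. Given $j$, split each vector as $\psi=\psi^{\rm lo}+\psi^{\rm mid}+\psi^{\rm hi}$, according to whether an entry has magnitude at most $M_j$, in $(M_j,M_{j+1}]$, or above $M_{j+1}$.

In (I), we always have $\sum_t\|\psi_t\|^2\le qK^2N$. So some fixed $j<q^6$ has $\mathbb E\sum_t\|\psi_t^{\rm mid}\|^2\le K^2Nq^{-5}$. With probability at least $1-1/q$,
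$$\sum_t\|\psi_t^{\rm mid}\|^2\le K^2Nq^{-4}. \tag{12}$$
In the definition of $f_z$, replace $\langle z,\bar\psi(x)\rangle$ by
$$\langle z,\psi^{\rm lo}(x)\rangle+\langle z',\psi^{\rm hi}(x)\rangle,$$
where $z'\sim\mathcal N(0,(1+\tau^2)\mathrm{Id}/N)$ is independent of everything else.

Condition on $\mathcal F$ and the Verifier's coins. At an answer sequence $y$, the densities in (I) and (II) are centered Gaussian densities with covariances
$$\Sigma=\mathrm{Id}+\tfrac{1+\tau^2}N\Psi\Psi^\top,\qquad\Sigma'=\mathrm{Id}+\tfrac{1+\tau^2}N\big(\Psi^{\rm lo}\Psi^{{\rm lo}\top}+\Psi^{\rm hi}\Psi^{{\rm hi}\top}\big).$$
The cross terms satisfy
$$|\langle\psi_t^{\rm lo},\psi_{t'}^{\rm hi}\rangle|\le M_j\|\psi_{t'}\|^2/M_{j+1}\le K^2Nq^{-3}.$$
The terms involving $\Psi^{\rm mid}$ have operator norm at most $2\|\Psi\|_F\|\Psi^{\rm mid}\|_F$. On the event (12), it follows that $\|\Sigma-\Sigma'\|=O(q^{-3/2})$. Since $\Sigma\succeq\mathrm{Id}$, the ratio of the second density to the first is at least
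$$\exp\big(-O(q^{-3/2})(q+y^\top\Sigma^{-1}y)\big).$$
In (I), $y^\top\Sigma^{-1}y$ has the $\chi^2_q$ law, by the argument of Step 1 in Appendix D.1. So the ratio is at least $1-o(1)$ with probability $1-o(1)$, and (I) and (II) are within $o(1)$ in total variation.

To compare (II) and (III), condition also on $z'$. Lemma 2 applies with $M=M_j=k^{o(1)}$ and bounds the advantage by $k^{-1+o(1)}$.

Finally, $M_j\ge2K$ implies $|\psi_i^{\rm lo}-\phi_i|\le|\psi_i-\phi_i|$ and $|\psi_i^{\rm hi}|\le2|\psi_i-\phi_i|$. Thus (10) holds with a larger constant, and the same contradiction follows. ∎

## E Verifying the Attribution Alone

We prove Theorem 2. Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$.

### E.1 The Checker

Put $\zeta=\varepsilon/(100\sqrt k)$ and $m=\lceil4/\sqrt\varepsilon\rceil$. Reject if $\|a\|>2$. Otherwise choose a set $T$ of size $k$ containing the support of $a$, and define
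$$\Lambda=\zeta+\min_{i\in T}|a_i|,\qquad R=\sum_{i\notin T}\theta_i^2\,\mathsf T_m(\theta_i/\Lambda)^2.$$
The checker runs two tests, with total failure probability at most $1/3$.

*First test.* Estimate $\|(\theta-a)_T\|^2$ by Lemma 1, with $\eta=1/2$ and $\gamma=(\varepsilon/100)^2$. Reject if the estimate exceeds $3\gamma$.

*Second test.* Write $t^2\mathsf T_m(t)^2=\sum_rc_rt^r$, where $r=2,4,\dots,2m+2$. Then
$$R=\sum_rc_r\Lambda^{2-r}\|\theta_{T^c}\|_r^r.$$
There is a constant $C_m$ with $\sum_r|c_r|t^r\le C_mt^2(1+\mathsf T_m(t)^2)$ for all real $t$. Consequently $\sum_r|c_r|\Lambda^{2-r}\|\theta_{T^c}\|_r^r\le C_m(1+R)$.

Estimate each power sum by Lemma 1, with $\eta=1/(4C_m)$ and $\gamma=\zeta^{r-2}/(4\sum_{r'}|c_{r'}|)$. This gives $\hat R$ with $|\hat R-R|\le R/4+1/2$. Reject if $\hat R>2$.

**Completeness.** Suppose $a$ keeps the top $k$ entries of any vector within $\zeta$ of $\theta$ in $\ell_\infty$. This includes $a=\Phi_k(f)$. Then $\|(\theta-a)_T\|\le\varepsilon/100$, and $|\theta_i|\le\Lambda$ outside $T$. So $\|a\|\le2$ and $R\le1$, and both tests pass.

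**Soundness.** If both tests pass with accurate estimates, then $\|(\theta-a)_T\|\le3\varepsilon/100$ and $R\le4$. For $|t|\ge1$ we have $\mathsf T_m(t)^2\ge m^2(t^2-1)$, because $\cosh(my)\ge m\sinh y$ for $y\ge0$. Hence
$$\sum_{i\notin T}(\theta_i^2-\Lambda^2)_+\le R/m^2\le\varepsilon/4.$$
Since $\Lambda\sqrt k\le3$, we also have
$$\sum_{i\in T}(\Lambda^2-\theta_i^2)_+\le2\Lambda\sum_{i\in T}\big(\zeta+|\theta_i-a_i|\big)\le\varepsilon/4.$$
The sum of these two quantities bounds $\|\theta\|_{(k)}^2-\|\theta_T\|^2$. By (1), $\mathrm{err}_k(a)\le\varepsilon$.

**Efficiency.** The $r$-th power sum costs $O_\varepsilon(k^{1-1/(r-1)})$ retrainings, and $r-1\le2m+1\le11/\sqrt\varepsilon$. ∎

### E.2 The Lower Bound

Now put $m=\lfloor1/(30\sqrt\varepsilon)\rfloor\ge1$ and $\Delta=1/(2m^2)$. Here $o(1)$ refers to $k\to\infty$ with $\varepsilon$ fixed.

**Matching moments.** Take the nodes $y_j=\cos(j\pi/m)$ for $0\le j\le m$, and put $y_*=1+2/m^2$. Let $l_j$ be the Lagrange coefficients for extrapolating from these nodes to $y_*$. They have signs $(-1)^j$ and sum to $1$. Moreover,
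$$\sum_j|l_j|=\mathsf T_m(y_*)\le\cosh2<4.$$
The positive measures
$$\sum_{j\text{ even}}l_j\delta_{y_j}\qquad\text{and}\qquad\delta_{y_*}+\sum_{j\text{ odd}}|l_j|\delta_{y_j}$$
therefore agree on polynomials of degree at most $m$, and their common mass is less than $3$.

Normalize them and apply the map $y\mapsto(3+y)/4$. This gives laws $\nu_0$ and $\nu_1$ with the same first $m$ moments. The law $\nu_0$ is supported in $[1/2,1]$. The law $\nu_1$ is supported in $[1/2,1+\Delta]$ and gives $1+\Delta$ mass at least $1/3$. Let $\bar t\in[1/2,1]$ be their common mean, and put
$$\rho=\tfrac12e^{-(1+\bar t)/2},\qquad\Lambda=\rho\sqrt{(1+\Delta/2)/k}.$$
Note that $\rho^2\ge1/30$.

**The instances.** Let $x'$ and $x''$ be the first two blocks of $k$ coordinates of $x$. In case $b\in\{0,1\}$, draw $w_i=\pm\sqrt{t_i/k}$ independently for $i\le k$, with uniform signs and $t_i\sim\nu_b$. Define
$$f(x)=c\,\sin\Big(\frac1{\sqrt k}\sum_{i\le k}\phi_i(x')\Big)+\frac12F_w(x'').$$
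Choose the deterministic number $c$ so that every coefficient in the first block equals $\Lambda$ exactly. By Lemma 4,
$$c=(1+o(1))\,\tfrac12e^{-\bar t/2}\sqrt{1+\Delta/2}\le\tfrac12,$$
so $|f|\le1$. Also by Lemma 4, with probability $1-o(1)$ the coefficients in the second block are $(1+o(1))\rho w_i$, uniformly in $i$.

Give the checker the fixed vector $a$ that equals $\Lambda$ on the first block and zero elsewhere. The following hold with probability $1-o(1)$.

- In case $0$, all coefficients outside the first block have magnitude below $\Lambda$. So $a=\Phi_k(f)$.
- In case $1$, at least $k/4$ coefficients have square at least $\Lambda^2+\rho^2\Delta/(3k)$. So $\mathrm{err}_k(a)\ge\rho^2\Delta/12\ge1/(720m^2)>\varepsilon$.

The checker must therefore distinguish the two cases with advantage $1/3-o(1)$.

**Indistinguishability.** A checker making $q$ retrainings can be simulated from $q$ measurements $\langle w,\phi(x'')\rangle+\xi_{x''}$ with fresh noise. Put $Q=K^2q$, and suppose $8Q\le k^{1-1/(m+1)}$.

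Change the laws of the $w_i$ one at a time. With the other coordinates fixed, the likelihood ratio of $w_i=\beta$ against $w_i=0$ has the form in Lemma 3. So the acceptance probability is a power series in $\beta$ whose $j$-th coefficient has magnitude at most $\sqrt{Q^j/j!}$.

The two laws of $w_i$ are supported in $[-\sqrt{2/k},\sqrt{2/k}]$, and their moments agree through order $2m+1$. The total advantage is thus at most
$$2k\sum_{j\ge2m+2}\frac{(2Q/k)^{j/2}}{\sqrt{j!}}\le k\Big(\frac{2Q}k\Big)^{m+1}\le\frac1{16}.$$
This is a contradiction. Hence $q\ge k^{1-1/(m+1)}/(8K^2)\ge k^{1-30\sqrt\varepsilon}/(8K^2)$. ∎

## F Verifying Lasso Attributions

*Proof of Corollary 3.* The Lasso objective separates over coordinates. Its minimizer is the soft threshold $S_\lambda(\theta)$, with entries $\mathrm{sign}(\theta_i)(|\theta_i|-\lambda)_+$ (Saunshi et al., 2022).

**Upper bound.** Run the protocol of Appendix C, but output $a=S_\lambda(v)$. Write $a^*=S_\lambda(\theta)$. For $i\in I$, strong convexity bounds the gap in coordinate $i$ by
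$$2|a_i-a_i^*||u_i|-(a_i-a_i^*)^2\le u_i^2.$$
For $i\notin I$, the gap is $(|u_i|-\lambda)_+^2\le u_i^4/(16\lambda^2)$. By (5) and $n\lambda^2\ge1/\varepsilon$, the total gap is at most $\varepsilon^2/64+\varepsilon/64\le\varepsilon$.

**Lower bounds.** By strong convexity, the gap of any $a$ is at least $(\|a\|-\|S_\lambda(\theta)\|)^2$. This replaces (2). It remains to check (9) and (11) for $\|S_\lambda(\theta)\|$, which is a $1$-Lipschitz function of $\theta$.

In experiment (I), $\theta$ is within $o(\sqrt\varepsilon)$ of a vector with entries $O(\sqrt{\log N/N})<\lambda$. This gives (9). In experiment (III), $\alpha\ge100\lambda$, so entries of magnitude at least $\alpha/13$ remain at least $\alpha/15$ after thresholding. Since $\sqrt{k/4}\,\alpha/15>4.7\sqrt\varepsilon$, this gives (11). The rest of Appendix D is unchanged. ∎
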